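# THE SHARP THRESHOLD FOR FORGETTING IN THE HOPFIELD MODEL AT SMALL LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Glauber dynamic of the Hopfield model with $\alpha N$ random patterns. For every sufficiently small fixed $\alpha>0$, the longest lifetime of a memory changes from exponential in $N$ to bounded exactly at the temperature $T_c(\alpha)$ predicted by Amit, Gutfreund and Sompolinsky. Above this temperature the network forgets in bounded time from every initial configuration, and no barrier of any shape protects a pattern. The proof classifies the probability measures that the dynamic moves only slowly, and shows that their overlaps must solve the self-consistent signal-to-noise equations.

**Keywords:** Hopfield model, storage capacity, Glauber dynamic, metastability, cavity method

## 1. Introduction

Consider the Hopfield model [Ho] with $N$ neurons and $M$ independent symmetric Bernoulli patterns. If a given pattern is required to be an exact fixed point of the gradient dynamic, the capacity is $N/(2\ln N)$. The upper bound is due to Bovier [B], who stressed how little was known about upper bounds for less rigid notions of storage. The notion of main interest allows $M\sim\alpha N$ and asks only that the network stay correlated with the pattern for a long time. Amit, Gutfreund and Sompolinsky [AGS] predicted that this is possible precisely below a line $T_c(\alpha)$ in the plane of load and temperature, with $T_c(\alpha)\approx1-1.95\sqrt\alpha$ for small $\alpha$.

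Much of the rigorous work concerns the side where retrieval succeeds. Newman [N] found energy barriers around the patterns. Bovier and Gayrard [BG1] established the retrieval phase for $T\le 1-K\sqrt\alpha$ with a large constant $K$, and the equations of [AGS] were proved in regions of that kind in [T, BG2]. On the other side, Loukianova [Lou] excluded local minima from a neighbourhood of a pattern (see also [FST]). Recently a Parisi-type formula for the free energy was obtained in [ABCHIM], and it has been used to locate the static spinodal numerically [Sp].

Knowledge of the free energy does not show that a network forgets. A disordered system can be trapped in sets that carry an exponentially small part of the Gibbs mass (see [BJ] for metastability in spin glasses). Such traps could hold a large overlap even where the free energy, as a function of the overlap, has no well. An upper bound for the dynamic has to exclude all of them. In this note we do so, up to the exact line $T_c(\alpha)$, for all small $\alpha$.

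Let $\xi_i=(\xi_i^1,\dots,\xi_i^M)$ be the rows of the pattern matrix $\Xi$. For $\sigma\in\{-1,1\}^N$ the overlaps and the Gibbs measure are
$$m(\sigma)=\frac1N\sum_{i=1}^N\xi_i\sigma_i,\qquad \pi(\sigma)\propto e^{N|m(\sigma)|^2/2T}.\tag{1.1}$$
In the Glauber dynamic $(\sigma_t)$ each spin is resampled at rate one from its conditional law under $\pi$. As $T\downarrow0$ this becomes the gradient dynamic of [B]. We write $P_\sigma$ for its law when started at $\sigma$, and $\mathbb P$ for the law of the patterns.

With $g$ a standard Gaussian variable, the equations of [AGS] for the signal $m$ and the noise variance $r>0$ are
$$m=E\tanh\Big(\frac mT+\sqrt r g\Big),\qquad q=E\tanh^2\Big(\frac mT+\sqrt r g\Big),\qquad T-1+q=\sqrt{\alpha q/r}.\tag{1.2}$$
Let $T_c(\alpha)$ be the supremum of the $T$ for which there is a solution with $m>0$. At a given $T$, let $m_+$ be the largest such $m$. We will see that
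$$T_c(\alpha)=1-(\tau_*+o(1))\sqrt\alpha,\qquad \tau_*=\min_{w>1}\frac{w(w^2+2)}{2(w^2-1)}=1.954\ldots,$$
and that $m_+\ge1.8\,\alpha^{1/4}$ in case (i) below. The configurations that recall some pattern on this scale form the set
$$A_\delta=\{\sigma:\ \max_\mu|m_\mu(\sigma)|\ge\delta\alpha^{1/4}\}.$$

**Theorem 1:** *For any $K\ge2$ and $\delta>0$ there is $\alpha_0>0$ such that the following holds if $M/N\to\alpha\in(0,\alpha_0]$ and $1-K\sqrt\alpha\le T\le1$.*

*(i) If $T<T_c(\alpha)$, then for any $\nu$ and $\eta>0$ there is $c>0$ such that, with $\mathbb P$-probability tending to one, some $\sigma$ satisfies*
$$P_\sigma\big[\,|m_\nu(\sigma_t)-m_+|\le\eta\ \text{ for all }t\le e^{cN}\big]\ge1-e^{-cN}.\tag{1.3}$$

*(ii) If $T>T_c(\alpha)$, then there is $C<\infty$ such that, with $\mathbb P$-probability tending to one, all $\sigma$ and all $t>0$ satisfy*
$$P_\sigma\Big[\int_0^t1_{\{\sigma_s\in A_\delta\}}\,ds>C\Big(1+\frac t{N^2}\Big)\Big]\le e^{-N}.\tag{1.4}$$

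**Remark:** The threshold is exact at fixed $\alpha$, not only as $\alpha\downarrow0$. In (ii) the initial configuration may depend on all the patterns, and may be one of them. During the first $N^2$ units of time, the total time spent recalling any pattern is bounded.

There are two limitations. We do not compute $\alpha_0$, so the low temperature end of the line, near $\alpha=0.138$, is not covered. Also, (i) constructs a long-lived retrieval state, but does not assert that the dynamic started at $\xi^\nu$ falls into it.

The proof also settles the positive temperature form of Newman's question on barriers in this range. For a set $B$ of configurations, let $\partial B$ consist of the points of $B$ that have a neighbour outside $B$.

**Theorem 2:** *Under the assumptions of Theorem 1, each of the following holds with $\mathbb P$-probability tending to one, for some $c>0$ independent of $N$.*

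*(i) If $T<T_c(\alpha)$ and $\nu,\eta$ are given, there is a non-empty $B\subset\{|m_\nu-m_+|\le\eta\}$ with $\pi(\partial B)\le e^{-cN}\pi(B)$.*

*(ii) If $T>T_c(\alpha)$, then $\pi(\partial B)\ge c\,\pi(B)$ for every $B\subset A_\delta$.*

Several of our tools come from earlier work. The derivation of (1.2) by the cavity method follows [PST, T], and the use of convexity in it follows [BG2]. The passage from spins to a log-concave auxiliary field is in the spirit of [BB]. Measures with small Dirichlet form are studied in [LMRRW] under the name of locally stationary distributions. The main new step is Lemma 2.5. It shows that such a measure, if it recalls a pattern, must live in a region where the free energy functional is convex in all other directions.

## 2. Proofs of the theorems

We first pass to a continuous field and compute exactly the mean force on one overlap. Part (i) of Theorem 1 follows quickly from this. Part (ii) needs three further lemmas.

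Put
$$\epsilon=\sqrt\alpha,\qquad n=\alpha N,\qquad T=1-\tau\epsilon,\qquad 0\le\tau\le K.$$
From now on $C,c$ depend only on $K$ and $\delta$. Constants $C_\alpha,c_\alpha$ may also depend on $\alpha,T,\eta$. We always take $\alpha$ small and then $N$ large.

Given $\sigma\sim\pi$, let $y\in\mathbb R^M$ be Gaussian with mean $m(\sigma)/(T\sqrt\epsilon)$ and covariance $(T\epsilon N)^{-1}\mathrm{Id}$. Given $y$, the spins are then independent with means $\tanh(\sqrt\epsilon\,\xi_i\cdot y)$. The law $\hat\pi$ of $y$ has density proportional to $e^{-nU}$, where
$$nU(y)=\frac{T\epsilon N}2|y|^2-\sum_i\ln\cosh(\sqrt\epsilon\,\xi_i\cdot y).\tag{2.1}$$
With $\ell(x)=x^2/2-\ln\cosh x$ and $W=(\Xi^{\mathsf T}\Xi/N-\mathrm{Id})/\epsilon$, this reads
$$U(y)=-\frac\tau2|y|^2-\frac12y\cdot Wy+\Lambda(y),\qquad\Lambda(y)=\frac1n\sum_i\ell(\sqrt\epsilon\,\xi_i\cdot y).\tag{2.2}$$
Let $\Lambda_0(y)=\frac14|y|^4-\frac16\sum_\mu y_\mu^4$. We write $[F]$ for the integral of $F$ against the semicircle law on $[-2,2]$.

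**Lemma 2.1:** *Fix $R>0$, $\kappa\in(0,1)$ and a compact family $\mathcal F\subset C[-3,3]$. If $\alpha$ is small enough, the following event $\mathcal G$ has probability tending to one:*
$$\|W\|\le2+\kappa,\qquad\sup_{F\in\mathcal F}\max_{\mu,\nu}|F(W)_{\mu\nu}-\delta_{\mu\nu}[F]|\le\kappa,\qquad\sup_{|y|\le R}\|\nabla^2\Lambda-\nabla^2\Lambda_0\|\le\kappa.$$

**Proof:** The extreme eigenvalues of $\Xi^{\mathsf T}\Xi/N$ converge to $(1\pm\epsilon)^2$ [BY]. At a fixed non-real point near the spectrum, the entries of its resolvent converge in probability, uniformly in $\mu,\nu$, to $\delta_{\mu\nu}$ times the Marchenko–Pastur Stieltjes transform [BEKYY]. Uniform approximation extends this to continuous functions of the matrix. The rescaled Marchenko–Pastur law tends to the semicircle law as $\alpha\downarrow0$, which gives the first two bounds.

For $|y|\le R$ and $|v|=1$ put $S_i=\xi_i\cdot y$ and $V_i=\xi_i\cdot v$. Then
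$$v\cdot\nabla^2\Lambda(y)v=\frac1N\sum_i\frac{\tanh^2(\sqrt\epsilon S_i)}{\epsilon}V_i^2,\qquad v\cdot\nabla^2\Lambda_0(y)v=\mathbb E\,S_1^2V_1^2.\tag{2.3}$$
A fixed set of $j$ rows of $\Xi$ has operator norm at most $C(\sqrt M+\sqrt j)+s$, except with probability $2e^{-cs^2}$. By a union bound, with probability tending to one,
$$\frac1N\sum_{i\in E}V_i^2\le C\big(\alpha+\theta\ln(e/\theta)\big)\quad\text{for all unit }v\text{ and all }E,\text{ where }\theta=|E|/N.$$
Consequently, for $s\ge1$, the fraction of rows with $S_i^2>s$ or $V_i^2>s$ is at most $C(\alpha+e^{-cs})$, with constants depending on $R$.

The weights in (2.3) are at most $\min(S_i^2,1/\epsilon)$. Integrating over their level sets, we find that the rows with $\max(S_i^2,V_i^2)>L$ contribute at most
$$C\int_0^{1/\epsilon}\big(\alpha\ln(1/\alpha)+e^{-c\max(s,L)}\big)ds\le C\epsilon\ln(1/\epsilon)+Ce^{-cL/2}.$$
On the other rows the weight is $S_i^2+O(\epsilon L^2)$. The sets $\{s<S^2\le L,\ s'<V^2\le L\}$ form a class of Vapnik–Chervonenkis dimension $O(M)$. Hence the empirical mean of $S^2V^21_{\{S^2,V^2\le L\}}$ is uniformly within $CL^2\epsilon$ of its expectation. Take $L$ large and then $\epsilon$ small. ♢

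We work on $\mathcal G$, with $R,\mathcal F,\kappa$ depending only on $K$ and $\delta$. The sign $\approx$ means equality up to an error that can be made as small as we wish by the choice of $\kappa$. On the ball of radius $R$,
$$\nabla U(y)\approx k(y):=(\zeta-W)y-b,\qquad\text{where }\ \zeta=|y|^2-\tau,\quad b_\mu=\tfrac23y_\mu^3.\tag{2.4}$$

Next we rescale (1.2) by $m=T\sqrt\epsilon\,u$ and $r=\epsilon\rho$, and put $H=u+\sqrt\rho\,g$. The last two equations become
$$\hat q-\tau=\sqrt{\hat q/\rho},\qquad\hat q=\epsilon^{-1}E\tanh^2(\sqrt\epsilon H).\tag{2.5}$$
The first becomes $D=0$, where
$$D=\epsilon^{-3/2}\big(T\sqrt\epsilon\,u-E\tanh(\sqrt\epsilon H)\big).\tag{2.6}$$
Let $J$ be the interval of $u>0$ with $\max(\tau,2)+\frac34\le u^2\le4K$.

**Lemma 2.2:** *For $(u,\tau)$ in a compact subset of $(0,\infty)\times\mathbb R$, $C$ large and $\alpha$ small, (2.5) has exactly one solution $\rho\in[1/C,C]$. Insert it in (2.6) to define $D(u)$. Then $T_c(\alpha)=1-\tau_c\epsilon$, where $\tau_c\to\tau_*$ as $\alpha\downarrow0$. Moreover:*

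*(a) If $0\le\tau<\tau_c$, then $D>0$ on $J$.*

*(b) If $\tau_c<\tau\le K$, then $u_+=m_+/(T\sqrt\epsilon)$ is an interior point of $J$, $u_+\ge1.85$, and $D(u_+)=0<D'(u_+)$.*

**Proof:** Both $\hat q$ and $D$ are smooth in $(u,\rho,\tau,\epsilon)$ up to $\epsilon=0$. There they equal $u^2+\rho$ and $u(u^2/3+\rho-\tau)$. With $w=u^2+\rho-\tau$, equation (2.5) at $\epsilon=0$ is $w=\sqrt{1+u^2/\rho}$. The difference of the two sides runs from $-\infty$ to $\infty$ and has $\rho$-derivative at least one. This gives a unique solution, which depends smoothly on all parameters for small $\epsilon$.

At $\epsilon=0$ we have $w>1$ and
$$\tau=\frac{u^2w^2}{w^2-1}-w,\qquad D=u\Big(w-\frac23u^2\Big).$$
Thus $\partial_\tau D<0$. Also $D=0$ exactly when $u^2>3/2$ and $\tau=\Theta(2u^2/3)$, where
$$\Theta(w)=\frac{w(w^2+2)}{2(w^2-1)}.$$
The derivative $\Theta'$ is a positive multiple of $w^4-5w^2-2$. So the only critical point of $\Theta$ is a non-degenerate minimum at $w^2=(5+\sqrt{33})/2$, which corresponds to $u=1.864\ldots$.

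For small $\epsilon$, on compact intervals within $u^2>3/2$, the zero set of $D$ is therefore a graph $\tau=\Theta_\epsilon(u)$ of the same shape, and $D>0$ below the graph. Let $\tau_c=\min\Theta_\epsilon$. This proves (a). It also proves (b) for the zero on the increasing branch, because $w/2<\Theta(w)\le\frac32w-1$ for $w\ge2$.

It remains to check that every solution of (1.2) with $m>0$ and $\tau\le K$ lies in a fixed compact range of the new variables. Since $E\tanh(a+\sqrt rg)<a$ for $a>0$, we have $T<1$. Put $X=\sqrt\epsilon H$ and $v=EX^2$. Gaussian integration by parts and (1.2) give
$$c\min(v,v^2)\le E[X(X-\tanh X)]=\tau\epsilon v+\epsilon\sqrt{qr}\le(K+1)\epsilon v.$$
Hence $u^2+\rho\le C$. Dividing $D=0$ by $u$ gives $\hat q-\tau=\frac23u^2+O(\epsilon)$. On the other hand, (2.5) gives $(\hat q-\tau)^2=(1+u^2/\rho)(1+O(\epsilon))$. Together these imply first $u^2\ge1$, and then $u^2\ge\frac32+c$ and $\rho\ge c$. ♢

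We will use four standard facts on a probability measure $G\propto e^{-V}$ on $\mathbb R^d$ with $\nabla^2V\ge\lambda$ (see [BL, Le]).

- A 1-Lipschitz function has variance at most $1/\lambda$, and deviates from its mean by $s$ with probability at most $2e^{-\lambda s^2/2}$.
- The second moment about the mode is at most $d/\lambda$.
- The marginals of $G$ satisfy the same Hessian bound.
- For any density $p$, the Wasserstein distance satisfies
$$W_2(p,G)^2\le\lambda^{-2}\int|\nabla V+\nabla\ln p|^2p.\tag{2.7}$$

Write $y=(y_1,y')$. We modify $U$ so that it becomes convex in $y'$. Choose a smooth non-decreasing $\vartheta$ with $\vartheta(s)\ge\max(s,2.2)$, and $\vartheta(s)=s$ for $s\ge2.3$. Define $h$ and $\psi$ by
$$2h'(Q)=\vartheta(Q-\tau)-(Q-\tau),\qquad\psi''(s)=2\big(s^2-\tfrac1{100}\big)_+,$$
with $h=0$ for large $Q$ and $\psi=0$ near zero. Put
$$\tilde U(y)=U(y)+h(|y|^2)+\sum_{\mu\ge2}\psi(y_\mu).$$
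Then
$$\tilde U=U\quad\text{if }\ \zeta\ge2.3\ \text{ and }\ \max_{\mu\ge2}|y_\mu|\le\tfrac1{10}.\tag{2.8}$$

We have $\nabla^2\Lambda_0=|y|^2\,\mathrm{Id}+2yy^{\mathsf T}-2\,\mathrm{diag}(y_\mu^2)$. For $|y|^2\le K+3$, the Hessian of $\tilde U$ in $y'$ is therefore at least $2.2-2-0.02-2\kappa\ge\frac1{10}$. Outside this ball $h$ vanishes, while $\psi''$ and, by (2.3), $\nabla^2\Lambda$ increase along rays. So the bound $\frac1{10}$ holds everywhere.

For $u\in J$, let $\langle\cdot\rangle_u$ be the probability measure proportional to $e^{-n\tilde U(u,y')}dy'$, and let $e^{-n\Phi(u)}$ be its normalizing constant. The four facts apply with $\lambda=n/10$. Since $|\nabla\tilde U(u,0)|\le C$, we have $\langle|y|^2\rangle_u\le C$. By (2.3), $\partial_1\tilde U$ is $C_\alpha$-Lipschitz. Hence $\Phi'(u)=\langle\partial_1\tilde U\rangle_u$ and
$$|\Phi''(u)|=\big|\langle\partial_1^2\tilde U\rangle_u-n\operatorname{Var}_u(\partial_1\tilde U)\big|\le C_\alpha.\tag{2.9}$$
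In the same way, $\langle f\rangle_u$ is $C_\alpha$-Lipschitz in $u$ for every 1-Lipschitz $f$. We will apply this to
$$\gamma_0(y)=\max\Big\{\max_{\mu\ge2}|y_\mu|,\ \sqrt{\tau+2.35}-|y|\Big\}.$$
Finally, let $\Phi_\mu$ be defined like $\Phi$, with pattern $\mu$ in place of pattern 1.

**Lemma 2.3:** *As $N\uparrow\infty$ at fixed $\alpha$, in probability,*
$$\sup_{u\in J}\langle\gamma_0\rangle_u\to0,\qquad\max_\mu\sup_{u\in J}|\Phi_\mu'(u)-D(u)|\to0.$$

**Proof:** We first treat pattern 1. By the Lipschitz bounds we may fix $u$. Changing the sign of a row does not change $U$, so we may assume $\xi_i^1=1$ for all $i$. In this proof $o(1)$ refers to convergence in probability as $N\uparrow\infty$.

For $\mu\ge2$, write the marginal density of $y_\mu$ as $e^{-nf_\mu}$. Then $f_\mu''\ge\frac1{10}$, and by (2.1)
$$f_\mu'(0)=-\frac{\epsilon^{-3/2}}N\sum_i\xi_i^\mu\,\big\langle\tanh(\sqrt\epsilon\,\xi_i\cdot y)\,\big|\,y_\mu=0\big\rangle.$$
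The conditional means do not involve $\xi^\mu$. Hoeffding's inequality gives $\max_\mu|f_\mu'(0)|\le N^{-1/3}$ with probability tending to one. Thus $\max_{\mu\ge2}|y_\mu|\le N^{-1/4}$ outside a set whose $\langle\cdot\rangle$-mass is smaller than any power of $N$. In particular, the terms with $\psi$ are negligible.

Put $a=\sqrt\epsilon u$, $x=\sqrt\epsilon y'$, $S_i=\sum_{\mu\ge2}\xi_i^\mu x_\mu$ and $t_i=\tanh(a+S_i)$. Define
$$r=|\langle x\rangle|^2,\qquad d=\langle|x|^2\rangle-r,\qquad\bar t=\frac1N\sum_i\langle t_i\rangle.$$
Under $\langle\cdot\rangle$, the quantities $|x|^2$ and $N^{-1}\sum t_i$ concentrate at $r+d$ and $\bar t$. The scalar product of two independent copies of $x$ concentrates at $r$. Set $Q=u^2+(r+d)/\epsilon$ and $\tilde T=T+2\epsilon h'(Q)$. Integration by parts against the vector fields $\langle x\rangle$ and $x$ gives
$$\tilde Tr=\frac1N\sum_i\langle S_i\rangle\langle t_i\rangle+o(1),\qquad\tilde T(r+d)-\alpha=\frac1N\sum_i\langle S_it_i\rangle+o(1).\tag{2.10}$$

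Let $\langle\cdot\rangle^0$ be the measure with the factor $\cosh(a+S_N)$ removed. On $\mathcal G$ it obeys the same Hessian bound and has bounded second moment. The event that it has these two properties does not involve row $N$. On this event, averaging over row $N$,
$$\mathbb E_N\langle e^{sS_N}\rangle^0\le\langle e^{s^2|x|^2/2}\rangle^0=O(1)\quad\text{for each fixed }s.\tag{2.11}$$
Hence $Z=\langle\cosh(a+S_N)\rangle^0\ge1$ has bounded moments. The density of $\langle\cdot\rangle^0$ with respect to $\langle\cdot\rangle$ is at most $Z$. So the three concentration statements and the bound on the coordinates also hold under $\langle\cdot\rangle^0$. In particular, $(r,d,\bar t)$ is within $o(1)$ of a function of the first $N-1$ rows.

Apply Lindeberg's theorem to row $N$ and finitely many independent copies of $x$ drawn from $\langle\cdot\rangle^0$. The values of $S_N$ are asymptotically Gaussian, with variances $r+d$ and covariances $r$. This means that, conditionally on the other rows, the law of $S_N$ under $\langle\cdot\rangle^0$ is asymptotically distributed as the random measure $\mathcal N(\sqrt rg,d)$.

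Restore the factor $\cosh(a+S_N)$, using (2.11) for uniform integrability. With $t=\tanh(a+\sqrt rg)$, the triple $(\langle t_N\rangle,\langle S_N\rangle,\langle S_Nt_N\rangle)$ is asymptotically distributed as
$$\big(t,\ \sqrt rg+dt,\ \sqrt rg\,t+d\big).$$
Put $q=Et^2$, so that $E\sqrt rg\,t=r(1-q)$. We claim that the following hold up to $o(1)$:
$$\bar t=Et,\qquad\tilde Tr=r(1-q)+dq,\qquad\tilde T(r+d)-\alpha=r(1-q)+d.\tag{2.12}$$
Let $\Delta$ be the difference of the two sides of any one of them. By (2.10) and the exchangeability of the rows, $\mathbb E[1_{\mathcal G}\,\chi(r,d,\bar t)\Delta]\to0$ for every continuous $\chi$. But $\Delta$ is itself a continuous function of the bounded triple $(r,d,\bar t)$, so we may take $\chi=\Delta$. This proves the claim.

We now solve (2.12) in the range $r+d\le C\epsilon$. Write
$$r=\epsilon\rho,\qquad\tilde T=1-\epsilon\tilde\tau,\qquad w=q/\epsilon-\tilde\tau.$$
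Then $\tilde\tau=Q-\vartheta(Q-\tau)\le\tau$. The last two equations of (2.12) say that $dw=\epsilon$ and $\rho w^2=q/\epsilon$. In particular $w>0$. Since $q/\epsilon=u^2+\rho+O(\epsilon)$, we get
$$\rho(w^2-1)=u^2+O(\epsilon),\qquad\vartheta(Q-\tau)=w+1/w+O(\epsilon).$$
If $w\le1.8$, then
$$\tau\ge\tilde\tau\ge u^2+u^2/2.24-1.8-O(\epsilon)>u^2-\tfrac34,$$
which contradicts $u\in J$. Therefore $w>1.8$ and $\vartheta(Q-\tau)>2.35$. It follows that $Q>\tau+2.35$ and $\tilde T=T$, and that $\rho$ is the solution of (2.5) in Lemma 2.2.

So (2.12) has a unique solution in this range, and $(r,d,\bar t)$ converges to it. This proves $\langle\gamma_0\rangle\to0$ and
$$\Phi'(u)=\epsilon^{-3/2}(Ta-\bar t)+o(1)\to D(u).$$

To pass to all patterns, restrict the integral defining $\Phi_\mu(u)$ to a large fixed ball. On $\mathcal G$ this changes $\Phi_\mu(u)$ by $O(1/n)$. By (2.1), the restricted $-n\Phi_\mu(u)$ is a convex, $C\sqrt N$-Lipschitz function of $\Xi$, and its law does not depend on $\mu$. Talagrand's concentration inequality for convex Lipschitz functions [Le] bounds any fixed deviation of $\Phi_\mu(u)$ from its median by an exponentially small probability. Hence $\max_\mu|\Phi_\mu(u)-\Phi(u)|\to0$ for each $u$. By (2.9) the same holds for the derivatives, uniformly in $u$. ♢

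**Proof of Theorem 1:** We begin with (i), and take $\nu=1$. Let
$$\gamma(y)=\max\{|y_1-u_+|,\gamma_0(y)\}.$$
Choose $\theta\le\eta/3$ so small that, on $\{\gamma\le5\theta\}$, (2.8) applies, $y_1\in J$ and $D'(y_1)>0$.

By Lemma 2.3, $\Phi(u)\ge\Phi(u_+)+c_\alpha$ when $\theta\le|u-u_+|\le5\theta$. By the same lemma and concentration, $\langle1_{\{\gamma_0>\theta\}}\rangle_u\le e^{-c_\alpha N}$ uniformly on $J$. Integrating over $u$, we obtain
$$\hat\pi(\theta<\gamma\le5\theta)\le e^{-c_\alpha N}\hat\pi(\gamma\le\theta).\tag{2.13}$$

Let $\bar\gamma(\sigma)=E[\gamma(y)|\sigma]$ and $B=\{\bar\gamma\le3\theta\}$. By Jensen's inequality, $|m_1-m_+|\le\eta$ on $B$. The function $\gamma$ is 1-Lipschitz. So a spin flip changes $\bar\gamma$ by $O(N^{-1/2})$, and the variance of $\gamma$ given $\sigma$ is $O(1/N)$. Therefore
$$\pi(\partial B)\le2\hat\pi(\theta<\gamma\le5\theta).$$
For $\sigma\notin B$ we have $P[\gamma\le\theta|\sigma]\le\frac14$. The Gaussian isoperimetric inequality then gives $P[\gamma\le2\theta|\sigma]\ge2P[\gamma\le\theta|\sigma]$ for large $N$. Hence
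$$\hat\pi(\gamma\le\theta)\le\pi(B)+\hat\pi(\theta<\gamma\le5\theta).$$
Together with (2.13), these bounds show that $B$ is non-empty and that
$$\pi(\partial B)\le4e^{-c_\alpha N}\pi(B).\tag{2.14}$$

In time $t$ the stationary dynamic makes on average at most $Nt\,\pi(\partial B)$ jumps out of $B$. Started from $\pi(\cdot|B)$, it therefore leaves $B$ by time $t$ with probability at most $4Nte^{-c_\alpha N}$. This proves (1.3).

We turn to (ii), where $0\le\tau<\tau_c<2$. The Dirichlet form of the dynamic is
$$\mathcal E(\varphi)=\sum_i\pi\big(\operatorname{Var}(\varphi\,|\,\sigma_j,\ j\ne i)\big).$$
Our aim is the inequality
$$\mathcal E(\varphi)\ge c_\alpha N\,\pi(\varphi^2)\quad\text{for all }\varphi\text{ that vanish outside }A_\delta.\tag{2.15}$$
For a probability density $p$ on $\mathbb R^M$ put
$$I(p)=\int\Big|\nabla U+\frac1n\nabla\ln p\Big|^2p.$$
All densities used below have Gaussian decay. Integration by parts then gives, for every bounded Lipschitz vector field $v$,
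$$\Big|\int\Big(v\cdot\nabla U-\frac1n\operatorname{div}v\Big)p\Big|\le\sup|v|\,\sqrt{I(p)}.\tag{2.16}$$

**Lemma 2.4:** *Let $\pi(\varphi^2)=1$, and let $p$ be the density of $y$ when $\sigma$ has law $\varphi^2\pi$. Then $I(p)\le C_\alpha\mathcal E(\varphi)/N$.*

**Proof:** We have $p=f\hat\pi$ with $f=E[\varphi^2|y]$, so $I(p)=n^{-2}\hat\pi(|\nabla f|^2/f)$. Also $\nabla f=\sqrt\epsilon\,\Xi^{\mathsf T}z$, where $z_i=\operatorname{Cov}(\sigma_i,\varphi^2|y)$.

Let $s=P[\sigma_i=1|y]$, and let $\varphi_\pm$ be the values of $\varphi$ at $\sigma_i=\pm1$. Then $z_i=2s(1-s)E[\varphi_+^2-\varphi_-^2|y]$. Since
$$s(1-s)(\varphi_++\varphi_-)^2\le s\varphi_+^2+(1-s)\varphi_-^2,$$
the Cauchy–Schwarz inequality yields
$$z_i^2\le4f\,E\big[\operatorname{Var}(\varphi\,|\,y,\ \sigma_j,\ j\ne i)\,\big|\,y\big].$$
The extra conditioning on $y$ can only decrease the mean conditional variance. Sum over $i$ and use $\|\Xi\|^2\le4N$. ♢

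Define $\Omega_0=\{\max_\mu|y_\mu|<\delta\}$ and
$$\Omega_\mu^\pm=\Big\{1.7\le\pm y_\mu\le2.1,\quad\max_{\nu\ne\mu}|y_\nu|\le\tfrac1{20},\quad\zeta\ge2.4\Big\}.$$

**Lemma 2.5:** *For $p$ as in Lemma 2.4, the mass outside $\Omega_0\cup\bigcup_{\mu,\pm}\Omega_\mu^\pm$ is at most $C_\alpha(\sqrt{I(p)}+1/N)$.*

**Proof:** Call a set negligible if its mass obeys such a bound.

The ratio $y\cdot\nabla\Lambda/|y|^2$ increases along rays, because $1-\tanh(x)/x$ increases with $|x|$. Also $y\cdot\nabla\Lambda_0\ge|y|^4/3$. Comparing with the sphere of radius 5, we get $y\cdot\nabla U\ge3|y|^2$ for all $|y|\ge5$. Apply (2.16) to $v=\chi(|y|)y/|y|^2$, where $\chi$ rises from 0 to 1 on $[5,6]$. This shows that $\{|y|>6\}$ is negligible.

Next suppose that, on the ball of radius 7, a smooth field $v$ and a $C$-Lipschitz function $\Gamma$ satisfy
$$|v|\le C,\qquad\Big|v\cdot\nabla U-\frac1n\operatorname{div}v-\Gamma\Big|\le\kappa'.$$
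Then $\{|\Gamma|\ge3\kappa'\}$ is negligible. To see this, apply (2.16) to $\chi_1(\Gamma)\chi_2(|y|)v$. Here $\chi_1$ is odd and rises from 0 to 1 on $[2\kappa',3\kappa']$, and $\chi_2$ falls from 1 to 0 on $[6,7]$. The derivatives of the cut-offs contribute only $O(1/n)$.

We use this with two fields for each $F\in\mathcal F$.

- The field $v=F(W)y$ has divergence $\operatorname{tr}F(W)$. We take $\Gamma=y\cdot F(W)k-[F]$.
- The field $v=F(W)e$, where $e_\mu=(F(W)k)_\mu^3$, has bounded divergence. Indeed, its Jacobian is a product of matrices of bounded norm and of $\mathrm{diag}((F(W)k)_\mu^2)$, whose trace is bounded. We take $\Gamma=\sum_\mu(F(W)k)_\mu^4$.

A finite net in $\mathcal F$ now shows that, outside a negligible set,
$$y\cdot F(W)k\approx[F],\qquad(F(W)k)_\mu\approx0\qquad\text{for all }F\in\mathcal F\text{ and all }\mu.\tag{2.17}$$
Since $\sum_\mu|b_\mu|\le C$, Lemma 2.1 gives $(F(W)b)_\mu\approx[F]b_\mu$. The second relation in (2.17) thus becomes
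$$\big(F(W)(\zeta-W)y\big)_\mu\approx[F]\,b_\mu.\tag{2.18}$$

It remains to locate the points $|y|\le6$ at which these relations hold. We fix a small $s>0$, depending on $\delta$. The functions used below then range over a compact family, which we take as $\mathcal F$. Note that $-2\le\zeta\le36$.

*Suppose $\zeta\le2+s$.* Let $F$ be the tent function of height one and half-width $s$ centred at $\min(\zeta,2)$. Then $[F]\ge c's^{3/2}$ with an absolute constant $c'$, and $|\zeta-\lambda|\le2s$ on the support of $F$. Apply the Cauchy–Schwarz inequality, and Lemma 2.1 for the function $F(\lambda)^2(\zeta-\lambda)^2$. This bounds the left side of (2.18) by $12s[F]^{1/2}$, up to an arbitrarily small error. Hence $|b_\mu|\le C's^{1/4}$ for all $\mu$, with $C'$ absolute. For small $s$ this puts $y$ in $\Omega_0$.

*Suppose $\zeta>2+s$.* Write $\zeta=w+1/w$ with $w>1$. Take $F(\lambda)=1/(\zeta-\lambda)$, continued as a constant for $\lambda>2+s/2$, where $W$ has no spectrum. Then $[F]=1/w$ and $[F^2]=1/(w^2-1)$. Using (2.18) for $F$ and for $F^2$, we get
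$$y_\mu\approx\frac{2y_\mu^3}{3w},\qquad(F(W)y)_\mu\approx\frac{b_\mu}{w^2-1}.$$
So each coordinate satisfies either $y_\mu\approx0$ or $y_\mu^2\approx3w/2$. Let $j$ be the number of coordinates of the second kind. The first relation in (2.17) gives $|y|^2\approx1/w+|b|^2/(w^2-1)$. Since $|b|^2\approx\frac32jw^3$, this means
$$\tau\approx\frac{3jw^3}{2(w^2-1)}-w.$$
The right side is below $-1$ if $j=0$. It equals $\Theta(w)$ if $j=1$, and it exceeds 3 if $j\ge2$. Thus $j=1$. Finally, $\Theta(w)\le2$ exactly when $2\le w\le1+\sqrt3$. Up to small errors, the large coordinate therefore has square in $[3,4.1]$, and $\zeta\ge2.5$. So $y$ lies in one of the sets $\Omega_\mu^\pm$. ♢

Lemma 2.5 uses only the small $\alpha$ approximation of $U$, and cannot detect the exact value of $T_c$. That value enters in the next step.

**Lemma 2.6:** *If $\tau<\tau_c$ and $p$ is as in Lemma 2.4, the mass of $\bigcup_{\mu,\pm}\Omega_\mu^\pm$ is at most $C_\alpha(I(p)+N^{-2})$.*

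**Proof:** Choose a $C$-Lipschitz function $0\le\chi\le1$ that equals one on $\Omega_1^+$ and is supported where $y_1\in J$ and (2.8) applies. Let $Z=\int\chi^2p$. If $Z>0$, put $\tilde p=\chi^2p/Z$.

By (2.16) with the first coordinate vector, $|\int\partial_1\tilde U\,\tilde p|\le\sqrt{I(\tilde p)}$. Compare the conditional law of $y'$ under $\tilde p$, given $y_1=u$, with $\langle\cdot\rangle_u$. By (2.7), the mean over $u$ of their squared Wasserstein distance is at most $100\,I(\tilde p)$. Since $\partial_1\tilde U$ is $C_\alpha$-Lipschitz, it follows that
$$\Big|\int\Phi'(y_1)\,\tilde p\Big|\le C_\alpha\sqrt{I(\tilde p)}.$$
By Lemmas 2.2(a) and 2.3, $\Phi'\ge c_\alpha$ on $J$. Thus $I(\tilde p)\ge c_\alpha$, which implies
$$c_\alpha Z\le2\int\chi^2\Big|\nabla U+\frac1n\nabla\ln p\Big|^2p+\frac8{n^2}\int|\nabla\chi|^2p.$$
By Lemma 2.3 and the symmetry $y\to-y$, the same bound holds for every $\Omega_\mu^\pm$, with the same constants. The corresponding cut-offs have disjoint supports, so we may sum. ♢

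Now let $\varphi$ vanish outside $A_\delta$, with $\pi(\varphi^2)=1$. Given $\sigma\in A_\delta$, some coordinate of $y$ has mean at least $\delta$ in absolute value. So $p$ gives mass at least $\frac12$ to the complement of $\Omega_0$. Lemmas 2.5 and 2.6 then force $I(p)\ge c_\alpha$, and Lemma 2.4 gives (2.15).

To deduce (1.4), we use (2.15) with $\delta/2$ in place of $\delta$. Let $0\le\chi\le1$ be a Lipschitz function of $\max_\mu|m_\mu|$ that equals one on $A_\delta$ and vanishes outside $A_{\delta/2}$. A spin flip changes $\chi$ by at most $C_\alpha/N$. For arbitrary $\varphi$ we therefore have
$$c_\alpha N\,\pi(\varphi^21_{A_\delta})\le\mathcal E(\chi\varphi)\le2\mathcal E(\varphi)+\frac{C_\alpha}N\pi(\varphi^2).$$
Thus the generator plus the potential $\frac12c_\alpha N1_{A_\delta}$ has top eigenvalue at most $C_\alpha/N$ on $L^2(\pi)$. By the Feynman–Kac formula,
$$E_\sigma\exp\Big(\frac{c_\alpha N}2\int_0^t1_{\{\sigma_s\in A_\delta\}}ds\Big)\le\pi(\sigma)^{-1/2}e^{C_\alpha t/N}.$$
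Since $|m(\sigma)|^2\le4$ on $\mathcal G$, we have $\pi(\sigma)\ge e^{-CN}$ for every $\sigma$. Markov's inequality now gives (1.4). ♢

**Proof of Theorem 2:** Part (i) is (2.14). For part (ii), take $\varphi=1_B$ in (2.15). Each configuration is left at rate at most $N$, so
$$c_\alpha N\pi(B)\le\mathcal E(1_B)\le N\pi(\partial B).\qquad ♢$$
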